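\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\CA}{\mathcal{C}^*_{\mathcal{A}}}
\newcommand{\CP}{\mathcal{C}^*_{\mathcal{P}}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\PoAg}{\textsf{PoAg}}
\newcommand{\Wser}{W_{\rm ser}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{The Worst-Case Price of Aggregation of Independent Prosumers\\ with Linear Utilities and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price of aggregation of Alshehri, Ndrio, Bose and Ba\c{s}ar compares the cost of buying distributed energy through a profit-maximizing aggregator with the cost of buying it directly. We determine the order of its worst case over capacity distributions and demand levels, when prosumers form $K$ equal, independent and identically distributed (iid) clusters and respond symmetrically. Utilities and generation cost are linear. The marginal generation cost exceeds the prosumers' marginal utility and is a fixed fraction of the real-time price. Let $T$ be the real-time price divided by that marginal utility. Under proportional sharing of shortfall penalties, the worst case has order $\sqrt{T/K}$ up to $K=T^{1/3}$. It then stays at order $T^{1/3}$ until $K=T^{2/3}$, and only afterwards falls again. We find the leading constant on this plateau, and show that the worst case at fixed prices is $1+\Theta(\ln K/K)$. For $N$ iid prosumers, serial sharing removes both the plateau and the logarithm. As $T/N\to\infty$, it is asymptotically optimal among all nonnegative, budget-balanced rules that charge only prosumers who fall short.
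\end{abstract}

\section{Introduction}

Owners of distributed energy resources (DERs) usually reach the wholesale electricity market through an aggregator. She pools their uncertain output, which lowers the penalties for missed commitments. She also earns a margin, which raises the cost of their energy. Which effect is larger depends on how much independent randomness there is to pool.

Alshehri, Ndrio, Bose and Ba\c{s}ar \cite{ANBB} model the interaction as a Stackelberg game. The aggregator posts a uniform price, and prosumers share her real-time penalty in proportion to their shortfalls. The \emph{Price of Aggregation} (\PoAg) is the resulting procurement cost divided by the cost under direct participation. They characterize the prosumers' offers for identical capacities and in the mean-field limit of iid capacities, and compute \PoAg{} for identical uniform capacities with linear utilities and costs. They name independent clusters of strongly correlated prosumers as the more realistic model, and leave it for future work.

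Later work changes the contract. Gao, Alshehri and Birge \cite{GAB} restore efficiency for known capacities with two-part prices, and Chen et al.\ \cite{Chen} study an aggregator who competes with a regulated tariff. A second line of work concerns the division of imbalance costs. The proportional rule is that of Lin and Bitar \cite{LB}, who study its equilibria and efficiency loss at a given forward price; see also \cite{HVY}. Khazaei and Zhao \cite{KZ} obtain efficient commitments with a rule that also rewards surpluses, and \cite{EK} compares cooperative allocations. Coalitions of independent producers with market power are studied in \cite{ZJR}. We know of no published bound on \PoAg{} for finitely many independent prosumers that holds over all capacity distributions.

In this paper, we give matching upper and lower bounds for equal iid clusters in the linear market of \cite[Section 5]{ANBB}. They show that independence can fail to help. Let $T$ be the ratio of the real-time price to the prosumers' marginal utility. Under the proportional rule, raising the number of clusters from $T^{1/3}$ to $T^{2/3}$ does not change the order of the worst case. For iid prosumers, we then determine how far a different penalty rule can improve on this. The serial rule of Moulin and Shenker \cite{MS} attains the best possible order, and the best leading constant when $T$ is much larger than the number of prosumers. Serial sharing is known to have better worst-case surplus than average-cost sharing for several deterministic convex costs \cite{Moulin,MR}; see \cite{Conj} for recent progress. Those results involve neither random supply nor a price-setting intermediary.

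Section \ref{sec:game} describes the game and its equilibrium. Section \ref{sec:poag} gives the worst-case \PoAg{} of the proportional rule, and Section \ref{sec:rules} treats other rules. Section \ref{sec:examples} contains examples, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{The Game between Clustered Prosumers and the Aggregator}\label{sec:game}

There are $N=nK$ prosumers in $K$ clusters of size $n$. All members of cluster $j$ have the same random capacity $C_j$. The case $K=1$ gives identical capacities, and $n=1$ gives iid prosumers. Each prosumer values consumption at $\gamma$ per unit. The expected real-time price is $\lambda$. An inelastic demand $D>0$ is served by the prosumers and by a generator with unlimited capacity and marginal cost $\kappa$.

\begin{assumption}\label{as}
The prices satisfy $0<\gamma<\kappa\le\lambda$. The capacities $C_1,\dots,C_K$ are iid, and their distribution $F$ has a smooth positive density on $[0,\Cb]$.
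\end{assumption}

This assumption is in force throughout. We write
\[
T=\frac{\lambda}{\gamma}>1,\qquad g=\frac1T,\qquad q=\frac{\kappa-\gamma}{\lambda}\in(0,1).
\]
Thus $T$ is large when DER output has little value at home.

The game is that of \cite{ANBB}. The aggregator $\Acal$ takes the wholesale price $p$ as given and posts a price $\rho\ge0$. Prosumer $i$ offers $x_i\in[0,\Cb]$ before his capacity is known. Let $d_i$ be his offer minus his capacity. He pays the proportional penalty
\begin{equation}\label{eq:prop}
\phi_i=\lambda\Big(\sum_l d_l\Big)^+\frac{d_i^+}{\sum_l d_l^+},
\end{equation}
with $0/0=0$. Up to a constant, his payoff is $(\rho-\gamma)x_i-\E\phi_i$. The aggregator earns $(p-\rho)X$, where $X=\sum_ix_i$. As in \cite{ANBB}, prosumers respond with a symmetric Nash equilibrium.

The system operator minimizes generation cost plus the area under the inverse supply offers. The minimum is $\CA$ when $\Acal$ offers her equilibrium supply as a function of $p$.\footnote{Where this supply jumps, its inverse at $X$ is the infimum of the prices at which she supplies at least $X$.} It is $\CP$ when each prosumer offers directly and pays $\lambda d_i^+$. By definition, $\PoAg=\CA/\CP$.

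For a vector $d\in\mathbb{R}^K$ of cluster deviations, put
\begin{equation}\label{eq:psi}
k=\#\{j:d_j>0\},\qquad r=\frac{(\sum_jd_j)^+}{\sum_jd_j^+},\qquad
\psi(d)=\one\{r>0\}\Big(\frac{kr}{K}+\frac{1-r}{N}\Big).
\end{equation}
Let $M(x)=\E\,\psi(x-C_1,\dots,x-C_K)$ and $P(x)=x(\gamma+\lambda M(x))$. Let $\check P$ be the convex envelope of $P$ on $[0,\Cb]$.

\begin{proposition}[Equilibrium and Procurement Costs]\label{prop:eq}
The function $M$ increases strictly and continuously from $0$ to $1$ on $[0,\Cb]$. Every $\rho$ induces a unique symmetric equilibrium. The common offer is $0$ for $\rho\le\gamma$, is $\Cb$ for $\rho\ge\gamma+\lambda$, and otherwise solves $\gamma+\lambda M(x)=\rho$. Moreover,
\begin{align}
\CA&=\min_x\ \big\{\kappa(D-Nx)+N\check P(x)\big\},\label{eq:CA}\\
\CP&=\min_x\ \big\{\kappa(D-Nx)+N\gamma x+N\lambda\,\E(x-C_1)^+\big\},\label{eq:CP}
\end{align}
where $0\le x\le\min\{\Cb,D/N\}$. If $D\ge N\Cb$, then $\check P$ can be replaced by $P$, and $\CA=\kappa(D-X)+\rho X$ at a Stackelberg equilibrium for $p=\kappa$.
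\end{proposition}

The term $kr/K$ in \eqref{eq:psi} drives our results. When the pool falls short, every prosumer who is short faces a marginal penalty of at least $\lambda r$, however small his own shortfall is. The aggregator must raise her price to cover it, and she pays that price on all the energy she buys.

\section{The Worst-Case Price of Aggregation}\label{sec:poag}

\begin{definition}
For given prices, $K$ and $n$, let $W$ be the supremum of \PoAg{} over $D$, $\Cb$ and all $F$ that satisfy Assumption \ref{as}.
\end{definition}

We first turn $W$ into an extremal problem for one random variable. Let $Z$ have any distribution on $[0,1]$, and let $Z_1,\dots,Z_K$ be independent copies. One may read $Z$ as the fraction of capacity that is missing, and $y$ below as the fraction that is not offered. Define
\begin{equation}\label{eq:defs}
\delta=\E Z,\qquad m(y)=\E\,\psi(Z_1-y,\dots,Z_K-y),\qquad
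\ell=\min_{0\le y\le1}\{qy+(1-y)m(y)\}.
\end{equation}

\begin{proposition}[Reduction]\label{prop:red}
$W=\sup_Z V(Z)$, where $V(Z)=(g+\ell)/(g+\delta)$. The supremum defining $W$ is unchanged if one requires $D=N\Cb$.
\end{proposition}

We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $\kappa/\lambda$. We write $A\sim B$ if $A/B\to1$.

\begin{theorem}[Order of the Worst Case]\label{thm:order}
For all prices in Assumption \ref{as} and all $K,n\ge1$, the proportional rule has
\[
W\asymp\begin{cases}
\sqrt{T/K}, & K\le T^{1/3},\\[2pt]
T^{1/3}, & T^{1/3}<K\le T^{2/3},\\[2pt]
1+u/\ln(2+u), & K>T^{2/3},
\end{cases}
\qquad\text{where } u=\frac{T\ln K}{K}.
\]
\end{theorem}

In the first range, the bad distributions make one cluster fail at a time. In the other two, they combine rare large deficits with more frequent tiny ones. The tiny deficits cost little under direct participation. Inside the pool, they make $k$ large whenever the large deficits cause a penalty.

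The middle range is flat even in its leading constant. To state this, let
\begin{align*}
c_{K,n}&=1-\Big(1-\frac1n\Big)(K-1)\Big(K\ln\frac{K}{K-1}-1\Big)\quad(K\ge2),\qquad c_{1,n}=1,\\
\omega&=\min_{z>1}\ z^2\Big(1-(z-1)\ln\frac{z}{z-1}\Big)\approx0.918 .
\end{align*}

\begin{theorem}[Leading Constants]\label{thm:sharp}
Fix $\kappa$ and $\lambda$, and let $\gamma\to0$, so that $T\to\infty$. The cluster size $n$ may vary arbitrarily.
\begin{enumerate}[label=(\roman*)]
\item If $K=o(T^{1/3})$, then $W\sim\sqrt{c_{K,n}\,qT/(2K)}$.
\item If $K/T^{1/3}\to\infty$ and $K=o(T^{2/3})$, then $W\sim\frac13(q^2T/\omega)^{1/3}\approx0.343\,(q^2T)^{1/3}$.
\item If $K=T^{a+o(1)}$, where $\frac23<a<1$ and $\frac{2a-1}{1-a}$ is not an integer, then $W\sim\big\lfloor\frac{2a-1}{1-a}\big\rfloor\,qT/K$.
\end{enumerate}
\end{theorem}

The examples for (i) and (ii) make $\Acal$ almost indifferent over an interval of quantities, a device familiar from monopoly pricing \cite{BBM}. In (ii), the marginal penalty is asymptotically a product of one factor from the tiny deficits and one from the large deficits. The constant $\omega$ comes from the best division of the mean deficit between them. The integer in (iii) counts the simultaneous cluster outages against which $\Acal$ can be forced to hold back supply.

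At fixed prices, the worst case tends to $1$ as $K$ grows. The next result gives the exact rate.

\begin{theorem}[Many Clusters]\label{thm:fixed}
Let $\xi>0$ solve $\ln(1+\xi)=q\xi$. For all $K$ and $n$,
\[
W\le1+T\,\frac{1+\ln(1+\xi K)}{\xi K}.
\]
At fixed prices, $W-1\sim T\ln K/(\xi K)$ as $K\to\infty$, uniformly in $n$.
\end{theorem}

\section{Studying Other Penalty Rules}\label{sec:rules}

We now ask how much of this loss is due to the rule \eqref{eq:prop}. In this section prosumers are iid, so $n=1$ and $K=N$.

Call a measurable rule \emph{admissible} if its charges are nonnegative, sum to $\lambda(\sum_ld_l)^+$, and vanish for every prosumer with $d_i\le0$. These are three of the five fairness axioms listed in \cite{ANBB}. The rule may depend on $F$, on all prices and on the prosumers' identities. In view of the last statement of Proposition \ref{prop:eq}, take $D=N\Cb$ and define
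\[
W_*=\sup_F\ \inf\ \frac{\kappa(D-X)+\rho X}{\CP}.
\]
The infimum is over admissible rules, prices $\rho$, and pure Nash equilibria at $\rho$, symmetric or not. A lower bound on $W_*$ therefore holds even if the rule and the equilibrium are chosen after $F$ is known.

The \emph{serial rule} charges nothing if $\sum_ld_l\le0$. Otherwise it charges
\begin{equation}\label{eq:ser}
\phi_i=\lambda(d_i-t)^+,\qquad\text{where $t\ge0$ solves }\sum_l\min\{d_l,t\}=0 .
\end{equation}
This is the rule of \cite{MS} applied to signed deviations. The pool's surplus covers each shortfall up to a common level $t$. The rule is admissible, and a larger deviation never pays less, so it also satisfies the symmetry and monotonicity axioms of \cite{ANBB}. We show that it too induces a unique symmetric response. Let $\Wser$ be the analogue of $W$ for this rule. Then $W_*\le\Wser$.

\begin{theorem}[Optimal Penalty Sharing]\label{thm:rules}
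For $N$ iid prosumers, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all prices in Assumption \ref{as} and all $N$, we have $W_*\asymp\Wser\asymp1+\sqrt{T/N}$.
\item If $\kappa,\lambda$ are fixed and $T/N\to\infty$, then $W_*\sim\Wser\sim\sqrt{qT/(2N)}$.
\item At fixed prices, both $W_*$ and $\Wser$ are $1+\Theta(1/N)$.
\end{enumerate}
\end{theorem}

Since $c_{N,1}=1$, the proportional rule is asymptotically optimal for $N=o(T^{1/3})$. At $N\asymp T^{2/3}$, its worst case exceeds the optimum by a factor of order $T^{1/6}\asymp N^{1/4}$. At fixed prices, its worst-case excess over $1$ is too large by a factor of order $\ln N$. The serial rule avoids these losses because it forgives a tiny shortfall entirely.

\section{Illustrative Examples}\label{sec:examples}

\subsection{The Effect of Tiny Deficits}

Let $\kappa=\lambda$ and $T=10^6$, and take $N=10^4$ iid prosumers. First let $Z=1$ with probability $10^{-6}$, and $Z=0$ otherwise. Then $m(0)=\delta$, so $V(Z)\le1$.

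Now move probability $0.02$ from $0$ to $1/15000$, so that $\delta=\frac73\cdot10^{-6}$. For the proportional rule, Lemma \ref{lem:three} with $j=1$ and $\eta=1/3$ gives $\ell\ge6.63\cdot10^{-5}$. Hence $V(Z)>20$.

For the serial rule, take $y=2\cdot10^{-6}$. By \eqref{eq:mser}, a prosumer faces a marginal penalty only if he has a full outage or at least $300$ others have a deficit. The latter event has probability below $10^{-9}$ by Chernoff's bound. Hence $V(Z)<1.21$ for the same distribution.

\subsection{Moderate Prices}

The plateau is visible only when $T$ is very large. For moderate $T$, Theorem \ref{thm:fixed} is the more useful statement. The prices $\gamma=2.5$, $\kappa=3.25$ and $\lambda=4$ used in \cite{ANBB} give $\xi\approx14.68$. For every $F$ and $D$, \PoAg{} is then at most $1.0091$ with $100$ clusters, and at most $1.0012$ with $1000$.\footnote{The value $1.15$ reported in \cite{ANBB} is not comparable with $W$. Their Proposition 2 continues affine inverse offers to quantities at which those offers fall below $\gamma$. It agrees with \eqref{eq:CA} and \eqref{eq:CP} when the support of the uniform distribution reaches zero and the generator is marginal.}

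\section{Conclusions and Future Directions}\label{sec:conclusion}

For equal iid clusters in a linear market, we found the order of the worst-case price of aggregation for every number of clusters. Proportional penalties leave a long range in which more clusters do not improve the guarantee. For iid prosumers, serial penalties satisfy the same fairness axioms and have the best order among admissible rules.

We have not determined the leading constants in the transitions between the cases of Theorems \ref{thm:sharp} and \ref{thm:fixed}. Clusters of unequal size need further ideas, because their members need not make equal offers. Our upper bounds also rely on linear utility. With strictly concave utility, the aggregator's margin can cause a loss even without uncertainty.

\begin{thebibliography}{99}\small
\bibitem{ANBB} K. Alshehri, M. Ndrio, S. Bose, and T. Ba\c{s}ar, ``Quantifying market efficiency impacts of aggregated distributed energy resources,'' \emph{IEEE Trans. Power Systems}, 2020. arXiv:1911.02993.
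\bibitem{GAB} Z. Gao, K. Alshehri, and J. R. Birge, ``On efficient aggregation of distributed energy resources,'' in \emph{IEEE Conf. Decision and Control}, 2021. arXiv:2103.14254.
\bibitem{Chen} C. Chen, A. S. Alahmed, T. D. Mount, and L. Tong, ``Wholesale market participation via competitive DER aggregation,'' arXiv:2307.02004.
\bibitem{LB} W. Lin and E. Bitar, ``Forward electricity markets with uncertain supply: Cost sharing and efficiency loss,'' in \emph{IEEE Conf. Decision and Control}, 2014.
\bibitem{HVY} F. Harirchi, T. Vincent, and D. Yang, ``Effect of bonus payments in cost sharing mechanism design for renewable energy aggregation,'' arXiv:1609.07448.
\bibitem{KZ} H. Khazaei and Y. Zhao, ``Indirect mechanism design for efficient and stable renewable energy aggregation,'' arXiv:1810.02930.
\bibitem{EK} A. W. Eriksen and J. Kazempour, ``Sharing the gains of aggregation: Cooperative imbalance cost allocation,'' arXiv:2609.39398.
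\bibitem{ZJR} B. Zhang, R. Johari, and R. Rajagopal, ``Competition and coalition formation of renewable power producers,'' arXiv:1502.00679.
\bibitem{MS} H. Moulin and S. Shenker, ``Serial cost sharing,'' \emph{Econometrica}, vol. 60, 1992.
\bibitem{Moulin} H. Moulin, ``The price of anarchy of serial, average and incremental cost sharing,'' \emph{Economic Theory}, vol. 36, 2008.
\bibitem{MR} D. Mosk-Aoyama and T. Roughgarden, ``Worst-case efficiency analysis of queueing disciplines,'' in \emph{ICALP}, 2009.
\bibitem{Conj} ``Efficiency and fairness in cost sharing: Resolving Moulin's conjectures,'' arXiv:2612.26455.
\bibitem{BBM} D. Bergemann, B. Brooks, and S. Morris, ``The limits of price discrimination,'' \emph{American Economic Review}, vol. 105, 2015.
\bibitem{SSS} J. P. Schmidt, A. Siegel, and A. Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol. 8, 1995.
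\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:eq}}

\emph{Step 1: The marginal penalty.} Convexity of \eqref{eq:prop} in a prosumer's own offer is known \cite{ANBB,HVY}; we include the short argument. Let $A$ and $B$ be the total shortfall and the total surplus of the prosumers other than $i$. Then $\phi_i=0$ for $d_i\le(B-A)^+$. Beyond that point, $\phi_i/\lambda=d_i(1-B/(A+d_i))$. Its derivative $1-AB/(A+d_i)^2$ is nondecreasing and lies in $[0,1]$. So $\phi_i$ is convex and Lipschitz in $x_i$.

At a symmetric profile the kink has probability zero, and we may differentiate under the expectation. The derivative of $\phi_i/\lambda$ can be written as
\[
\one\{d_i>0,\ r>0\}\Big(r+(1-r)\frac{d_i}{\sum_{l=1}^Nd_l^+}\Big).
\]
Its average over the $N$ prosumers is $\psi$. By symmetry, each prosumer's expected marginal penalty is $\lambda M(x)$.

\emph{Step 2: The equilibrium.} On the open set $\{\sum_jd_j>0\}$ we have $k\ge1$ and
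\[
r=1-\frac{\sum_j(-d_j)^+}{\sum_jd_j^+},\qquad \psi=\frac1N+r\Big(\frac kK-\frac1N\Big).
\]
Off this set, $\psi=0$. Hence $\psi$ has the following properties.
\begin{itemize}
\item[(P)] It is nondecreasing in each coordinate, invariant under positive scaling, lower semicontinuous, and continuous outside finitely many hyperplanes. It equals $0$ if all $d_j\le0$, and $1$ if all $d_j>0$.
\end{itemize}
So $M$ is continuous, $M(0)=0$ and $M(\Cb)=1$. For $x<x'$ in $[0,\Cb]$, all capacities lie in $(x,x')$ with positive probability, so $M(x)<M(x')$. Payoffs are concave in own offers. The first-order conditions therefore characterize symmetric equilibria, and they give the stated offers.

\emph{Step 3: The costs.} At wholesale price $p$, the aggregator in effect chooses $x\in[0,\Cb]$ to maximize $px-P(x)$. The convex hull of her maximizers is the set of maximizers of $px-\check P(x)$. Her inverse offer at $Nx$ is thus $\check P'(x)$ for almost every $x$, however ties are broken. Since $\check P$ is continuous and $\check P(0)=0$, integration gives \eqref{eq:CA}. If $D\ge N\Cb$, the minimum runs over all of $[0,\Cb]$, where $P(x)-\kappa x$ and its convex envelope have the same minimum.

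A direct participant has the increasing inverse offer $\gamma+\lambda F(x)$, whose integral is $\gamma x+\lambda\E(x-C_1)^+$. Equal dispatch is optimal by convexity, which gives \eqref{eq:CP}. \qed

\subsection{Proof of Proposition \ref{prop:red}}

Let $x_0$ attain the minimum in \eqref{eq:CP}. It is positive because $\kappa>\gamma$. Put $Z_j=(1-C_j/x_0)^+$. Then
\[
\CP=\kappa(D-Nx_0)+N\lambda x_0(g+\delta).
\]
For $x=x_0(1-y)$ we have $x-C_j\le x_0(Z_j-y)$, so $M(x)\le m(y)$ by (P). Using $\check P\le P$ and $\kappa/\lambda=g+q$ in \eqref{eq:CA} gives
\[
\CA\le\kappa(D-Nx_0)+N\lambda x_0(g+\ell).
\]
Thus $\PoAg\le\max\{1,V(Z)\}$. As $V(0)=1$, we obtain $W\le\sup V$.

Conversely, let $Z$ have a smooth positive density on $[0,1]$. Take $\Cb=1$, $C_j=1-Z_j$ and $D=N$. Then $\CA=N\lambda(g+\ell)$, and $x=1$ in \eqref{eq:CP} gives $\CP\le N\lambda(g+\delta)$. So $W\ge V(Z)$.

Such laws are weakly dense among all laws on $[0,1]$. By (P) and the portmanteau theorem, $m(y)$ is jointly lower semicontinuous in $y$ and the law of $Z$. Hence its minimum in \eqref{eq:defs} over the compact interval is attained and is lower semicontinuous in the law. Since $\delta$ is continuous, $W\ge V(Z)$ for every $Z$. \qed

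\subsection{Auxiliary Lemmas}

Write $S=\sum_{i=1}^KZ_i$ and $S'=S-Z_1$. We may assume $\delta>0$, since otherwise $V=1$. From \eqref{eq:psi} we have $kr/K\le\psi\le\one\{r>0\}k/K$, and $r\ge(1-Ky/S)^+$ when $S>0$. By symmetry,
\begin{equation}\label{eq:sand}
\E\big[\one\{Z_1>y\}(1-Ky/S)^+\big]\le m(y)\le\P(Z_1>y,\ S>Ky).
\end{equation}
Also $\ell\le q$, and $\ell\le qy+m(y)$ for every $y\ge0$.

\begin{lemma}\label{lem:up}
For every $Z$, $\theta>0$ and $s\ge0$,
\begin{align}
\ell&\le5\max\{\sqrt{\delta/K},\ \delta^{2/3}\},\label{eq:markov}\\
\ell&\le q\delta\,\frac{e^\theta-1}{\theta}+\frac{qs}{\theta K}+e^{-s}.\label{eq:chernoff}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:sand} and Markov's inequality,
\[
m(y)\le\P(Z_1>Ky/2)+\P(Z_1>y)\,\P(S'>Ky/2)\le\frac{2\delta}{Ky}+\frac{2\delta^2}{y^2}.
\]
Taking $y$ to be the maximum in \eqref{eq:markov} proves that bound. Next, $\E e^{\theta Z}\le1+\delta(e^\theta-1)$, so
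\[
m(y)\le\P(S>Ky)\le\exp\big(K\delta(e^\theta-1)-\theta Ky\big).
\]
Choose $y$ to make the exponent $-s$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $j\ge1$ be an integer, $\eta\in(0,1)$, $0<y_0\le b\le1$ and $Ky_0\le(1-\eta)jb$. Let $Z$ equal $b$ with probability $\pi$, equal $y_0$ with probability $p$, and be $0$ otherwise. Then
\[
\ell\ge\min\big\{qy_0,\ \eta\,p\,\P(\Bin(K-1,\pi)\ge j)\big\}.
\]
\end{lemma}
\begin{proof}
For $y\ge y_0$, the objective in \eqref{eq:defs} is at least $qy_0$. For $y<y_0$, it is at least $\min\{q,m(y)\}$. Restrict the left side of \eqref{eq:sand} to the event that $Z_1=y_0$ and at least $j$ other coordinates equal $b$. On this event, $1-Ky/S\ge\eta$.
\end{proof}

The next lemma uses the symmetric-polynomial method of \cite{SSS}.

\begin{lemma}\label{lem:tail}
Let $Y$ be a finite sum of independent $[0,1]$-valued variables with $\E Y\le\mu$. For every integer $j\ge0$ and $\varepsilon>0$, we have $\P(Y>j+\varepsilon)\le\mu^{j+1}/\varepsilon$.
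\end{lemma}
\begin{proof}
Let $e_l$ be the elementary symmetric polynomial of degree $l$ in the summands. Any $l$ summands total at most $l$, so $(l+1)e_{l+1}\ge(Y-l)e_l$. If $Y>j+\varepsilon$, induction gives $(j+1)!\,e_{j+1}\ge\varepsilon$. By independence, $(j+1)!\,\E e_{j+1}\le\mu^{j+1}$. Apply Markov's inequality.
\end{proof}

Put $I(z)=\int_0^1\frac{1-v}{z-v}\,dv=1-(z-1)\ln\frac z{z-1}$. The function $z^2I(z)$ tends to $1$ from below as $z\downarrow1$, and tends to infinity with $z$. So it has a minimizer $z_*>1$. Write $I_*=I(z_*)$. Then $\omega=z_*^2I_*$ and $-I'(z_*)=2I_*/z_*$.

\begin{lemma}\label{lem:var}
Let $B(v)=\int(t-v)^+\nu(dt)$ for a nonnegative measure $\nu$ on $(0,\infty)$. Let $A\ge0$ satisfy $A(v)B(v)\ge1-v$ on $[0,1]$. If both functions are integrable, then
\[
\int_0^1A\cdot2\int_0^\infty B\ \ge\ \omega .
\]
\end{lemma}
\begin{proof}
Let $w(v)=(1-v)/(z_*-v)^2$ on $[0,1]$, and $w=0$ beyond. Define
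\[
H(t)=\frac{I_*}{z_*^2}\,t^2-\int_0^t(t-v)w(v)\,dv .
\]
Both $H$ and $H'$ vanish at $0$. They also vanish at $z_*$, because $\int(z_*-v)w=I_*$ and $\int w=-I'(z_*)$. On $(0,1)$, the sign of $w'(v)$ is that of $2-z_*-v$, so $w$ is unimodal. Hence $H''=2I_*/z_*^2-w$ is negative only on one subinterval of $[0,1)$. To the left and right of that interval, $H$ is convex with a double zero, at $0$ and $z_*$ respectively, and so is nonnegative. On the interval, $H$ is concave with nonnegative end values. Thus $H\ge0$ on $[0,\infty)$.

Integrating against $\nu$ gives $\int wB\le(2I_*/z_*^2)\int B$. By the Cauchy--Schwarz inequality,
\[
I_*^2\le\Big(\int_0^1\sqrt{wAB}\Big)^2\le\int_0^1A\cdot\frac{2I_*}{z_*^2}\int_0^\infty B.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\emph{Step 1: Upper bounds.} We have $\sqrt\delta/(g+\delta)\le\sqrt T/2$ and $\delta^{2/3}/(g+\delta)\le T^{1/3}$. So \eqref{eq:markov} gives $W\le1+5\max\{\sqrt{T/K},T^{1/3}\}$, which covers the first two ranges.

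In the third range, use \eqref{eq:chernoff} with $s=\ln K$ and $\theta=\ln(2+u)$. It gives $W\le1+(1+2u)/\theta+T/K$. Here $K\ge2$ and $u\le\sqrt K\ln K\le K$, so $\theta\le2\ln K$. Therefore $T/K=u/\ln K\le2u/\theta$, and $W=O(1+u/\theta)$.

\emph{Step 2: Lower bounds.} Let $\Phi$ be the claimed order. Suppose that $W/\Phi\to0$ along a sequence with $\kappa/\lambda$ fixed. Since $W\ge1$, we have $\Phi\to\infty$. Thus $T\to\infty$ and $q\to\kappa/\lambda$. In the third range we also have $u\to\infty$, so $\Phi\sim\tau T/K$ with $\tau=\ln K/\ln u$. Along a subsequence, one of the following cases holds. Each gives $W=\Omega(\Phi)$, a contradiction.

\begin{itemize}[leftmargin=*]
\item $K\le T^{1/3}$. Put $y_0=(KT)^{-1/2}$. Let $Z=2Ky_0$ with probability $y_0$, and $Z=0$ otherwise. Then $Z\le1$ eventually, and $\delta=2g$. By \eqref{eq:sand}, $m(y)\ge y_0/2$ for $y<y_0$. So $\ell\ge\min\{q,\frac12\}y_0$ and $W=\Omega(\sqrt{T/K})$.

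\item $T^{1/3}<K\le T^{2/3}$, or $K>T^{2/3}$ with $\tau\le4$. Put $v=\min\{T^{-2/3},1/K\}$. Apply Lemma \ref{lem:three} with
\[
j=1,\quad\eta=\tfrac12,\quad y_0=v/2,\quad b=Kv,\quad p=\sqrt v,\quad\pi=\sqrt v/K .
\]
Then $\delta=\frac32v^{3/2}\le\frac32g$ and $\P(\Bin(K-1,\pi)\ge1)\sim\sqrt v$. So $\ell=\Omega(v)$ and $W=\Omega(\min\{T^{1/3},T/K\})$.

\item $K>T^{2/3}$ with $\tau>4$. Put $j=\lfloor\tau/2\rfloor$. Then $j\ge\tau/4$, $j+1\le3\tau/4$, and eventually $j\le\ln K$. Apply Lemma \ref{lem:three} with
\[
\eta=\tfrac12,\quad y_0=\frac j{2K},\quad b=1,\quad p=\frac K{jT},\quad\pi=g .
\]
Then $\delta=\frac32g$ and $2\ln u/u\le p\le4\ln u/u$. Eventually,
\[
\P(\Bin(K-1,\pi)=j)\ge\Big(\frac{(K-1)\pi}{j}\Big)^je^{-2K\pi}\ge\Big(\frac p2\,e^{-2p}\Big)^j\ge u^{-j}.
\]
The second term in Lemma \ref{lem:three} is then at least $u^{-j-1}/2\ge K^{-3/4}/2>y_0$. So $\ell\ge qj/(2K)$ and $W=\Omega(\tau T/K)$. \qed
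\end{itemize}

\subsection{Proof of Theorem \ref{thm:sharp}}

For the upper bounds, choose at each point of the sequence a variable $Z$ with $V(Z)\ge W-1$, and put $R=\ell/(g+\delta)$. By Theorem \ref{thm:order}, $W\to\infty$ in all three cases, so $R\sim W$. We will use
\begin{equation}\label{eq:R}
\delta\le\ell/R,\qquad\delta^2/\ell^3\le T/R^3 .
\end{equation}

\medskip
\noindent\textbf{Part (i).} Define
\[
h(v)=1-\Big(1-\frac1n\Big)\frac{(K-1)v}{K-v}\quad(0\le v<1),\qquad h(v)=0\quad(1\le v\le\infty).
\]
If one coordinate $Z_i$ equals $\zeta>0$ and the others vanish, then \eqref{eq:psi} gives $\psi=h(Ky/\zeta)/K$. On $[0,1)$, $h$ is nonincreasing and concave. It extends smoothly to $1$, with limit $h_1>0$. Its integral is $c=c_{K,n}\in[\frac12,1]$.

\emph{Step 1: Upper bound.} Fix $\varepsilon\in(0,1)$, and let $y'=(1-\varepsilon)y$. By symmetry, $m(y)=\E[\one\{Z_1>y\}K\psi/k]$.

Suppose that $Z_1>y$ and $S'\le\varepsilon y$. Then $k=1$, the total surplus is at least $(K-1)y'$, and the shortfall is at most $Z_1-y'$. Since $\psi$ is nondecreasing in $r$, this gives $K\psi\le h(Ky'/Z_1)$. On the event $S'>\varepsilon y$, use $K\psi/k\le\one\{S>Ky\}$. That event contributes at most
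\[
\P(Z_1>Ky/2)\,\P(S'>\varepsilon y)+\P(Z_1>y)\,\P(S'>Ky/2)\le\frac{4\delta^2}{\varepsilon y^2}.
\]
Now integrate $\ell-qy\le m(y)$ over $[\varepsilon\ell/q,\ell/q]$:
\[
\frac{(1-\varepsilon)^2\ell^2}{2q}\le\frac{c\,\delta}{(1-\varepsilon)K}+\frac{4q\delta^2}{\varepsilon^2\ell}.
\]
By Theorem \ref{thm:order}, $T/R^3=O(\sqrt{K^3/T})\to0$. So the last term is $o(\ell^2)$ by \eqref{eq:R}. As $\delta/(g+\delta)^2\le T/4$, we get
\[
R^2\le(1+o(1))\frac{cqT}{2(1-\varepsilon)^3K}.
\]
Let $\varepsilon\to0$.

\emph{Step 2: An equalizing distribution.} We construct $\Theta\in(0,1]$ with $\E h(v/\Theta)=1-v$ on $[0,1]$. The function $\chi(s)=-h'(e^{-s})$ is smooth, nonnegative and nonincreasing on $[0,\infty)$. The Volterra equation of the second kind
\[
h_1U(s)+\int_0^s\chi(s-t)U(t)\,dt=1
\]
has a continuously differentiable solution, with $U(0)=1/h_1$. Differentiating gives
\[
h_1U'(s)+\chi(0)U(s)=-\int_0^s\chi'(s-t)U(t)\,dt .
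\]
The right side is nonnegative up to any first zero of $U$. So $U(s)e^{\chi(0)s/h_1}$ is nondecreasing up to that point, and no zero exists. Hence $0<U\le1/h_1$.

Put $f(t)=U(-\ln t)$. The equation says that $v\mapsto\int_v^1h(v/t)f(t)\,dt$ has derivative $-1$. This function vanishes at $1$, so it equals $1-v$. Letting $v\to0$ shows that $f$ is a probability density. Let $\Theta$ have this density. Integrating the identity over $v$ gives $\E\Theta=1/(2c)$.

\emph{Step 3: Lower bound.} Put $y_0=\sqrt{2c/(qKT)}$, so that $Ky_0\to0$. Let $Z=Ky_0\Theta$ with probability $qy_0$, and $Z=0$ otherwise. Then $\delta=g$. For $y\le y_0$, the event that exactly one coordinate is nonzero gives
\[
m(y)\ge(1-qy_0)^{K-1}q(y_0-y).
\]
So $\ell\ge(1-o(1))qy_0$, and $W\ge\ell T/2\ge(1-o(1))\sqrt{cqT/(2K)}$.

\medskip
\noindent\textbf{Part (ii).}

\emph{Step 1: Factoring the marginal penalty.} By Theorem \ref{thm:order}, $R=\Omega(T^{1/3})$. Hence $\ell\ge Rg=\Omega(T^{-2/3})$ and $K^2\ell\to\infty$. By \eqref{eq:markov} and \eqref{eq:R}, $\ell\le5\sqrt\delta\le5\sqrt{\ell/R}$, so $\ell\to0$. Put $y_0=\ell/q$ and $\sigma=\delta/y_0$. Then \eqref{eq:R} gives $\sigma=O(\sqrt\ell)$, and therefore
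\begin{equation}\label{eq:small}
\sigma/K=o(\ell),\qquad\sigma^3=o(\ell).
\end{equation}
Fix $\eta\in(0,\frac15)$. Put $L=\eta Ky_0$, which eventually exceeds $y_0$. Call a coordinate \emph{large} if it exceeds $L$. Let $y=y_0v$ with $4\eta\le v\le1$, so that $y\le L$ and $Ky\ge4L$. By \eqref{eq:psi},
\[
m(y)\le\E[\one\{Z_1>y\}\,r]+\P(S>Ky)/K .
\]
The following contributions are $o(\ell)$ by \eqref{eq:small}, uniformly in $v$.
\begin{itemize}[leftmargin=*]
\item The last term is at most $\sigma/(4\eta K)$.
\item The event that $Z_1$ is large has probability at most $\sigma/(\eta K)$.
\item Two of $Z_2,\dots,Z_K$ are large with probability at most $(\sigma/\eta)^2$. Those among them that are not large sum to more than $2L$ with probability at most $(\sigma/\eta)^2$, by Lemma \ref{lem:tail} with $j=\varepsilon=1$ after scaling by $L$. Both events are independent of $\{Z_1>y\}$, which has probability at most $\sigma/(4\eta)$.
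\end{itemize}
Outside these events, at most one coordinate is large and the rest sum to at most $3L$. If none is large, then $r=0$. If one is large, with value $\zeta$, then
\[
r\le\frac{(\zeta+3L-Ky)^+}{\zeta-y}\le\frac{(\zeta+4L-Ky)^+}{\zeta}.
\]
For the second inequality, note that the middle fraction is at most $1$. If it is positive, add $y\le L$ to its numerator and denominator. Now define
\[
A(v)=\P(Z>y_0v),\qquad B(v)=K\,\E\big[\one\{Z>L\}(1-Ky_0v/Z)^+\big].
\]
We have shown that $\ell(1-v)\le m(y_0v)\le A(v)B(v-4\eta)+o(\ell)$. As $A$ is nonincreasing, eventually
\[
A(v)B(v)\ge\ell(1-5\eta-v)\qquad(0\le v\le1-5\eta).
\]

\emph{Step 2: Upper bound.} After rescaling $v$ by $1-5\eta$, Lemma \ref{lem:var} gives $\int_0^1A\cdot2\int_0^\infty B\ge\omega\ell(1-5\eta)^3$. On the other hand,
\[
\int_0^1A+2\int_0^\infty B=\frac{\E\min\{Z,y_0\}+\E[Z\one\{Z>L\}]}{y_0}\le\sigma\Big(1+\frac1{\eta K}\Big).
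\]
Apply the arithmetic--geometric mean inequality and let $\eta\to0$. This gives $\sigma^2\ge(4-o(1))\omega\ell$, that is, $\delta^2/4\ge(1-o(1))\omega\ell^3/q^2$. The same inequality for $g,\delta/2,\delta/2$ yields
\[
g+\delta\ge3(g\delta^2/4)^{1/3}\ge(3-o(1))\,\ell\,(\omega g/q^2)^{1/3}.
\]
This is the required bound on $R$.

\emph{Step 3: Lower bound.} Put $y_0=(\omega qT^2)^{-1/3}$ and $s=\sqrt{\omega qy_0}$. Both $s$ and $Ky_0$ tend to $0$. Let $Z=z_*Ky_0$ with probability $s/(z_*K)$. Distribute further mass on $(0,y_0]$ so that
\[
\P(y_0v<Z\le y_0)=\frac s{I_*}\cdot\frac{1-v}{z_*-v}\qquad(0\le v\le1),
\]
and put the rest at $0$. Then $\delta=2sy_0=2g$. One of $Z_2,\dots,Z_K$ equals $z_*Ky_0$ with probability $(1-o(1))s/z_*$. So \eqref{eq:sand} gives, uniformly in $v\in[0,1]$,
\[
m(y_0v)\ge(1-o(1))\,\frac s{I_*}\,\frac{1-v}{z_*-v}\cdot\frac s{z_*}\Big(1-\frac v{z_*}\Big)=(1-o(1))\,qy_0(1-v).
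\]
Hence $\ell\ge(1-o(1))qy_0$, and $W\ge\ell T/3\ge(\frac13-o(1))(q^2T/\omega)^{1/3}$.

\medskip
\noindent\textbf{Part (iii).} Let $j=\lfloor(2a-1)/(1-a)\rfloor\ge1$, so that
\begin{equation}\label{eq:j}
(j+1)(1-a)<a<(j+2)(1-a).
\end{equation}
Fix $\varepsilon\in(0,1)$. For the lower bound, use Lemma \ref{lem:three} with $\eta=\varepsilon$, $b=1$, $y_0=(1-\varepsilon)j/K$, $\pi=\varepsilon g$ and $p=\varepsilon K/(jT)$. Then $\delta\le2\varepsilon g$. The second term in the lemma has order $(K/T)^{j+1}$, which dominates $1/K$ by \eqref{eq:j}. Eventually, therefore, $W\ge\frac{1-\varepsilon}{1+2\varepsilon}\,jqT/K$.

For the upper bound, \eqref{eq:chernoff} with $e^\theta=T/K$ and $s=\ln K$ gives
\[
R\le o(T/K)+O\Big(\frac1{K(g+\delta)}\Big).
\]
Since $R=\Omega(T/K)$, we must have $\delta=O(g)$. Hence $\mu:=K\delta\le T^{a-1+o(1)}$. Take $y=(j+\varepsilon)/K$. By \eqref{eq:sand} and Lemma \ref{lem:tail},
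\begin{align*}
m(y)&\le\P(Z_1>\varepsilon/2)\,\P(S'>j-1+\varepsilon)+\P(Z_1>y)\,\P(S'>j+\varepsilon/2)\\
&=O(\mu^{j+1}/K+\mu^{j+2}).
\end{align*}
This is $o(1/K)$ by \eqref{eq:j}. So $R\le T\ell\le(j+\varepsilon+o(1))qT/K$. Let $\varepsilon\to0$ in both bounds. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Put $\theta=\ln(1+\xi)=q\xi$. Then \eqref{eq:chernoff} reads $\ell-\delta\le s/(\xi K)+e^{-s}$. Since $V-1=(\ell-\delta)/(g+\delta)$, the choice $s=\ln(1+\xi K)$ proves the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$. Let $\alpha=(1-\varepsilon)/(\theta e^\theta-\xi)>0$ and $\beta=\alpha e^\theta$. Then
\[
\beta\ln(\beta/\alpha)-\beta+\alpha=1-\varepsilon,\qquad q\beta-\alpha=(1-\varepsilon)/\xi .
\]
For large $K$, apply Lemma \ref{lem:three} with
\[
j=\lceil\beta\ln K\rceil+1,\quad\eta=\frac1j,\quad b=1,\quad y_0=\frac{\beta\ln K}K,\quad\pi=\frac{\alpha\ln K}K,\quad p=\frac1{\ln K}.
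\]
Stirling's formula gives $\P(\Bin(K-1,\pi)=j)=K^{-1+\varepsilon+o(1)}$. Also $\eta p=K^{o(1)}$. So the second term in the lemma eventually exceeds $y_0$, and $\ell\ge qy_0$. As $\delta=(\alpha\ln K+\beta)/K\to0$,
\[
W-1\ge\frac{qy_0-\delta}{g+\delta}=(1-\varepsilon-o(1))\frac{T\ln K}{\xi K}.
\]
Let $\varepsilon\to0$. Neither bound depends on $n$. \qed

\subsection{Proof of Theorem \ref{thm:rules}}

\emph{Step 1: Equilibrium under the serial rule.} Let $t_i\ge0$ be the unique root of $t+\sum_{l\ne i}\min\{d_l,t\}=0$. It does not depend on $x_i$. We have $d_i>t_i$ exactly when $\sum_l\min\{d_l,d_i\}>0$. This is also exactly when \eqref{eq:ser} charges prosumer $i$, and then $t=t_i$. So $\phi_i=\lambda(d_i-t_i)^+$, which is convex in $x_i$.

The marginal penalty of prosumer $1$ is thus $\lambda\psi$ almost surely, where now $\psi(d)=\one\{\sum_l\min\{d_l,d_1\}>0\}$. This function has the properties (P). The rest of the proofs of Propositions \ref{prop:eq} and \ref{prop:red} used only (P). So both propositions hold for the serial rule, with
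\begin{equation}\label{eq:mser}
m(y)=\P\Big(\sum_{i=1}^N\min\{Z_i,Z_1\}>Ny\Big).
\end{equation}

\emph{Step 2: A bound for every admissible rule.} Take $\Cb=1$, $D=N$ and $Z_i=1-C_i$. Consider any pure equilibrium at any price $\rho$. Put $y=1-X/N$ and $\tilde\rho=(\rho-\gamma)/\lambda$. Then
\[
\kappa(D-X)+\rho X=N\lambda\big(g+qy+(1-y)\tilde\rho\big),\qquad\CP\le N\lambda(g+\delta).
\]
If $\tilde\rho<0$, all offers are zero and $y=1$. Suppose that $\tilde\rho\ge0$.

Let prosumer $i$ deviate to $(x_i-\Delta)^+$, where $\Delta>0$. Apart from penalties, he loses at most $\lambda\tilde\rho\Delta$. He can now be short only if $x_i>\Delta$ and $Z_i>\Delta$. In that case he pays at most the whole penalty $\lambda(S-Ny-\Delta)^+$. Let $k_\Delta=\#\{i:Z_i>\Delta\}$. Summing the equilibrium inequalities and using budget balance,
\begin{align*}
N\tilde\rho\Delta&\ge\E\big[(S-Ny)^+-k_\Delta(S-Ny-\Delta)^+\big]\\
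&\ge\Delta\,\P(S>Ny+\Delta)-\E[(k_\Delta-1)^+S].
\end{align*}
For each $i$, we have $(k_\Delta-1)^+\le\sum_{l\ne i}\one\{Z_l>\Delta\}$. So the last expectation is at most $N^2\delta^2/\Delta$, by independence and Markov's inequality. For $t\ge\Delta$, Bonferroni's inequality gives $\P(S>t)\ge N\P(Z>t)-N^2\delta^2/\Delta^2$. Therefore
\begin{equation}\label{eq:univ}
\tilde\rho\ge\P(Z>Ny+\Delta)-2N\delta^2/\Delta^2 .
\end{equation}

\emph{Step 3: Lower bounds.} Fix $b\in(0,1)$, and put $y_0=b/N$ and $\Delta=b^{4/3}$. Let $Z$ be uniform on $[0,b]$ with probability $qy_0$, and $0$ otherwise. Then $\delta=qb^2/(2N)$, and \eqref{eq:univ} gives
\[
qy+\tilde\rho\ge qy_0\big(1-\tfrac32b^{1/3}\big).
\]
If $y\le y_0$, then $qy+(1-y)\tilde\rho\ge(1-b)(qy+\tilde\rho)$. If $y>y_0$, which includes the case $\tilde\rho<0$, then $qy+(1-y)\tilde\rho\ge qy_0$. In both cases this quantity is at least $qy_0(1-3b^{1/3})$.

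Inequality \eqref{eq:univ} involves the law of $Z$ only through its mean and its tail on $[\Delta,\infty)$, where our law has no atom. Under weak approximation by smooth positive densities, the mean converges and this tail converges uniformly. Hence
\[
W_*\ge\frac{g+(qb/N)(1-3b^{1/3})}{g+qb^2/(2N)} .
\]
With $b=1/64$, this shows that $W_*>1$ always, and that $W_*\ge1+\Omega(1/N)$ at fixed prices. In the setting of (ii), take $b=\sqrt{2N/(qT)}\to0$ to get $W_*\ge(1-o(1))\sqrt{qT/(2N)}$. This and $W_*>1$ give the lower bound in (i): a sequence violating it would have $T/N\to\infty$.

\emph{Step 4: Upper bounds.} Let $\varepsilon\in(0,1)$ and $\varepsilon y>\delta$. Condition on $Z_1=\zeta\le(1-\varepsilon)Ny$. The event in \eqref{eq:mser} then requires $\sum_{i\ge2}\min\{Z_i,\zeta\}>\varepsilon Ny$. This sum has mean at most $N\delta$ and variance at most $N\delta\zeta$. Applying Chebyshev's inequality and averaging over $\zeta$,
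\begin{equation}\label{eq:cheb}
m(y)\le\P\big(Z>(1-\varepsilon)Ny\big)+\frac{\delta^2}{N(\varepsilon y-\delta)^2}.
\end{equation}

For (i), take $\varepsilon=\frac12$ and $y=4\delta+\sqrt{\delta/N}$. Markov's inequality gives $m(y)\le6\delta/(Ny)$. So $\ell\le4\delta+7\sqrt{\delta/N}$, and $\Wser\le4+4\sqrt{T/N}$.

For (iii), take $\varepsilon=(1+q)/2$ and $y=\delta/q$. Then $\ell-\delta\le m(y)\le4q/((1-q)^2N)$, so
\[
\Wser\le1+\frac{4qT}{(1-q)^2N}.
\]

For (ii), choose $Z$ with $V(Z)\ge\Wser-1$, and put $R=\ell/(g+\delta)$. By Step 3, $R\sim\Wser\to\infty$, so $\delta=o(\ell)$. Fix $\varepsilon$, and integrate $\ell-qy\le m(y)$ over $[\varepsilon\ell/q,\ell/q]$. On this interval, eventually $\varepsilon y-\delta\ge\varepsilon^2\ell/2$. Thus \eqref{eq:cheb} gives
\[
\frac{(1-\varepsilon)^2\ell^2}{2q}\le\frac{\delta}{(1-\varepsilon)N}+\frac{4\delta^2}{q\varepsilon^4N\ell}=\frac{(1+o(1))\,\delta}{(1-\varepsilon)N}.
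\]
Since $\delta/(g+\delta)^2\le T/4$, we obtain $R^2\le(1+o(1))\,qT/(2(1-\varepsilon)^3N)$. Letting $\varepsilon\to0$ and using $W_*\le\Wser$ completes the proof. \qed

\end{document}
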